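\documentclass[12pt,draftclsnofoot,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}

\title{Wiretap Networks with a Restricted Wiretapper of Unknown Strength}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider zero-error multicast over an acyclic network with unit capacity edges, where a wiretapper observes any $\mu$ edges out of $m$ vulnerable ones. We ask how well a single code can perform when $\mu$ is unknown. Let $n$ be the min-cut and $C(\mu)$ the best equivocation when $\mu$ is known. Suppose first that only the source generates randomness. We show that, for a nondecreasing $\phi$ with $\phi(0)=0$, every network has codes approaching equivocation $n\phi(C(\mu)/n)$ for all $\mu$ at once if and only if $\phi(1)+\int_0^1\phi(t)t^{-2}dt\le1$. The converse needs one receiver only and covers nonlinear codes of any length. In particular, the worst-case additive loss is exactly a fraction $1/e$ of the min-cut. The worst-case multiplicative loss is $\Theta(\log m)$. With one receiver, nothing is lost if the vulnerable edges all leave the source or all enter the receiver, but edges of the two kinds together can force a logarithmic loss. Finally, if intermediate nodes may also generate randomness, the loss can be logarithmic in the size of the network even when every edge is vulnerable.
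\end{abstract}

\section{Introduction}Consider a source that multicasts a message over an acyclic network with unit capacity edges and min-cut $n$, in the presence of a wiretapper who observes $\mu$ edges of his choice. The designer of the code may well know which edges are physically protected. It is much harder to know how many of the others the wiretapper can afford to tap. In this paper, we ask whether one code can be optimal for all values of $\mu$, and how much is lost if it cannot.

The problem with known $\mu$ was introduced by Cai and Yeung \cite{CY}. El~Rouayheb, Soljanin and Sprintson \cite{ESS} treated it as a network version of the wiretap channel of type~II of Ozarow and Wyner \cite{OW}, and computed the equivocation of a linear code as a function of $\mu$. Among their special cases are an \emph{underestimated} wiretapper, who taps more edges than expected, and a \emph{restricted} wiretapper, who is confined to a set $E'$ of edges. Our question arises when these two cases are combined.

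When every edge is vulnerable and only the source generates randomness, the answer is known: one code leaves the optimal equivocation $\max(n-\mu,0)$ for every $\mu$. The equivocation of a given linear code has been described by network Hamming weights \cite{NYZ}, rank weights \cite{KMU} and $q$-polymatroids \cite{BDFH}. Silva and Kschischang \cite{SK} and Guang, Yeung and Fu \cite{GYF} showed that the intermediate nodes need not change their operations when $\mu$ changes.

Much less is known outside this setting. Cui, Ho and Kliewer \cite{CHK} showed that, for a restricted wiretapper, the cut-set bound need not be achievable and the secrecy capacity is NP-hard to compute. Huang \emph{et al.} \cite{HHLK} showed that the problem is also hard for an unrestricted wiretapper if intermediate nodes generate randomness. These works fix the collection of wiretap sets. We know of no earlier bound on the cost of serving all values of $\mu$ with one code in either model.

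We determine this cost in the worst case, without having to compute any capacity. An obvious strategy is to share time among codes designed for different values of $\mu$. One might expect that mixing the corresponding streams inside the network would do better. Our main result is that, for a restricted wiretapper and randomness at the source only, there are networks on which no code improves appreciably on time sharing. This gives an exact description of the guarantees that hold on all networks (Theorems~\ref{th:ach} and~\ref{th:conv}). We also show that the worst-case multiplicative loss is of order $\log|E'|$. The lower bound in this last result allows randomness at every node, and in that model it extends to an unrestricted wiretapper.

The paper is organized as follows. In Section~\ref{sec:model}, we define the problem and give a small example. In Section~\ref{sec:ts}, we analyze time sharing, and in Section~\ref{sec:opt} we prove that it is optimal in the worst case. In Section~\ref{sec:cases}, we study three special cases and obtain the logarithmic lower bounds. Section~\ref{sec:con} relates the results to other schemes, and Section~\ref{sec:conc} lists open problems.

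\section{Wiretapper Equivocation}\label{sec:model}
A \emph{network} consists of an acyclic directed graph $G=(V,E)$, possibly with parallel edges, a source $s$ without incoming edges, one or more receivers, and a set $E'\subseteq E$ of $m$ \emph{vulnerable} edges. The other edges are \emph{protected}. We denote by $n\ge1$ the smallest min-cut between the source and a receiver.

In a \emph{code} over an alphabet of size $Q$, each edge carries one symbol. A symbol may be a block, so all block lengths are covered. The message $S$ is uniform on a finite set. The source computes its outgoing symbols from $S$ and private randomness, and every receiver must recover $S$ without error. Unless stated otherwise, the other nodes apply deterministic functions, not necessarily linear, to their incoming symbols. Entropies are taken to base $Q$.

Let $Z_W$ denote the symbols on a set $W$ of edges. Following \cite{OW,ESS}, the equivocation of a code is
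\[
\Delta(\mu)=\min_{W\subseteq E',\,|W|\le\mu}H(S|Z_W),\qquad 0\le\mu\le m.
\]
Let $C(\mu)$ be the supremum of $\Delta(\mu)$ over all codes. Both functions are nonincreasing. A function $D(\mu)$ is \emph{achievable} if, for every $\epsilon>0$, a single code satisfies $\Delta(\mu)\ge D(\mu)-\epsilon$ for all $\mu$. The \emph{price of unknown strength} of the network is
\[
\rho=\inf\{r\ge1:\ C/r\text{ is achievable}\}.
\]

If $K\cup W$ meets every path from $s$ to some receiver, then $Z_{K\cup W}$ determines $S$. Hence
\begin{equation}\label{eq:cut}
H(S|Z_W)\le H(Z_K|Z_W)\le|K|.
\end{equation}
By the multicast theorem \cite{ACLY,LYC}, some linear code delivers $n$ symbols to all receivers. Since $\mu$ edges reveal at most $\mu$ symbols,
\begin{equation}\label{eq:range}
n-\mu\le C(\mu)\le n.
\end{equation}
When $E'=E$, this code meets \eqref{eq:cut} for every $\mu$, so $\rho=1$. The situation changes once some edges are protected.

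\begin{example}[Bridge Network]
Take the graph of Braess's paradox \cite{Braess}, with nodes $s,u,v$ and a receiver $R$. Let the edges $su$, $uv$, $vR$ be protected, and let $uR$, $sv$ be vulnerable. The two disjoint paths give $C(0)=2$, and the protected path gives $C(2)=1$. In any code, let $X$ and $Y$ be the symbols on $su$ and $uR$. The cut at the receiver gives $\Delta(0)\le1+H(Y)$. Since $Y$ is a function of $X$, the cut at the source gives $\Delta(2)\le H(X|Y)\le1-H(Y)$. Thus $\Delta(0)+\Delta(2)\le2$, whereas $C(0)+C(2)=3$. Therefore $\rho\ge3/2$.
\end{example}

\section{Time Sharing}\label{sec:ts}
A code designed against $\nu$ edges is at least as good against fewer edges. This gives the following bound.

\begin{lemma}\label{lem:ts}
If $x_0,\dots,x_m\ge0$ and $\sum_\nu x_\nu\le1$, then $D(\mu)=\sum_{\nu\ge\mu}x_\nu C(\nu)$ is achievable.
\end{lemma}
\begin{IEEEproof}
We may assume that $\sum_\nu x_\nu=1$. For each $\nu$, take a code with alphabet size $Q_\nu$ and equivocation $\Delta_\nu(\nu)\ge C(\nu)-\epsilon$. Run $a_\nu$ independent copies of each such code over the product alphabet. For every $W$, conditional entropies add over the copies. Hence
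\[
\Delta(\mu)\ge\sum_\nu x'_\nu\Delta_\nu(\mu)\ge\sum_{\nu\ge\mu}x'_\nu C(\nu)-\epsilon,
\]
where $x'$ is the probability vector proportional to $(a_\nu\ln Q_\nu)_\nu$. The integers $a_\nu$ can be chosen to make $x'$ arbitrarily close to $x$.
\end{IEEEproof}

Call $\phi:[0,1]\to[0,\infty)$ a \emph{guarantee} if it is nondecreasing and $\phi(0)=0$, and put
\[
\Lambda(\phi)=\phi(1)+\int_0^1\frac{\phi(t)}{t^2}\,dt .
\]
Let $M$ be the largest $\mu$ with $C(\mu)>0$. Set $t_\mu=C(\mu)/n$ for $\mu\le M$, and $t_{M+1}=0$. Choose
\[
x_\mu=\frac{\phi(t_\mu)-\phi(t_{\mu+1})}{t_\mu}\quad\text{for }\mu\le M,
\]
and $x_\mu=0$ for $\mu>M$. Then $\sum_{\nu\ge\mu}x_\nu C(\nu)=n\phi(C(\mu)/n)$ for every $\mu$. Since $t_0=1$ and $\phi$ is nondecreasing,
\[
\sum_\mu x_\mu=\phi(1)+\sum_{\mu=1}^M\phi(t_\mu)\Bigl(\frac1{t_\mu}-\frac1{t_{\mu-1}}\Bigr)\le\Lambda(\phi).
\]
Together with Lemma~\ref{lem:ts}, this establishes the following theorem.

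\begin{theorem}\label{th:ach}
If $\phi$ is a guarantee with $\Lambda(\phi)\le1$, then $n\phi(C(\mu)/n)$ is achievable on every network.
\end{theorem}

Two guarantees are of particular interest. For $0<\delta,\tau\le1$, integration gives
\begin{equation}\label{eq:two}
\Lambda\bigl(\max(t-\delta,0)\bigr)=\ln\frac1\delta,\qquad
\Lambda\bigl(t\,\mathbf 1_{\{t\ge\tau\}}\bigr)=1+\ln\frac1\tau .
\end{equation}

\begin{corollary}\label{cor:upper}
Every network with $m$ vulnerable edges has $\rho\le1+2\ln(m+1)$.
\end{corollary}
\begin{IEEEproof}
Suppose that $C(\mu)>0$. By \eqref{eq:cut}, every cut between $s$ and a receiver contains a protected edge or at least $\mu+1$ vulnerable edges. Replace each protected edge by $\mu+1$ parallel edges. The new graph has min-cut at least $\mu+1$, so it can multicast $\mu+1$ elements of some field $\mathbb F_q$. This is a code for the original network over the alphabet $\mathbb F_q^{\mu+1}$, in which the wiretapper sees at most $\mu$ field elements. Hence $C(\mu)\ge1/(\mu+1)$. By \eqref{eq:range},
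\[
n\le C(\mu)+\mu\le(m+1)^2C(\mu).
\]
Now apply Theorem~\ref{th:ach} to the second function in \eqref{eq:two}, with $\tau=(m+1)^{-2}$, divided by $1+\ln(1/\tau)$.
\end{IEEEproof}

\section{Optimality of Time Sharing}\label{sec:opt}
We next construct networks on which Lemma~\ref{lem:ts} is nearly tight. The protected edges form a long sequence of bottlenecks, connected by links of several lengths. Long links support a high rate but are cheap to tap. Short links are expensive to tap, but a stream that uses them must visit many bottlenecks.

\begin{theorem}\label{th:window}
Let $n=c_1>c_2>\dots>c_J\ge1$ be integers, and let $0<\epsilon\le1$. There are a network with one receiver and min-cut $n$, containing a protected path from the source to the receiver, and integers $0=\mu_1<\dots<\mu_J\le m$ such that:
\begin{enumerate}
\item $C(\mu_j)\ge c_j-\epsilon$ for all $j$;
\item for every code, there are $x_1,\dots,x_J\ge0$ with $\sum_i x_i\le1$ and
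\begin{equation}\label{eq:region}
\Delta(\mu_j)\le(1+\epsilon)\sum_{i\ge j}c_ix_i\qquad\text{for all }j.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $L=\lceil n(1+1/\epsilon)\rceil$, and define recursively
\[
\mu_j=\sum_{i<j}c_i\kappa_i,\qquad \kappa_j=\max\bigl(1,\lceil\mu_j/\epsilon\rceil\bigr).
\]
For $1\le b\le L$, the network has a protected edge $e_b=(u_b,v_b)$. We write $v_b=s$ for $b\le0$, and $u_b=R$ for $b>L$, where $R$ is the receiver. For each $j$ and each $b$ with $-c_j<b\le L$, there is a \emph{link} $(b,j)$ of \emph{level} $j$. It consists of $\kappa_j$ parallel edges from $v_b$ to $u_{b+c_j}$. The links of level $J$ are protected, and all other links are vulnerable.

The links of level $j$ form $c_j$ disjoint routes from $s$ to $R$, the $r$-th of which passes through $e_r,e_{r+c_j},e_{r+2c_j},\dots$. Taking $j=J$ gives a protected path. Taking $j=1$ shows that the min-cut is at least $n$. It equals $n$ because $\{e_1,\dots,e_n\}$ is a cut.

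To prove 1), use the alphabet $\{0,1\}^{\kappa_j}$ and send an independent symbol along each route of level $j$. On every link of the route, put one bit on each of the $\kappa_j$ edges. A tapped edge reveals at most one bit, so $\Delta(\mu_j)\ge c_j-\mu_j/\kappa_j\ge c_j-\epsilon$.

To prove 2), fix a code and let $Y_{b,i}$ be the content of link $(b,i)$. For $1\le b\le L$, put
\begin{equation}\label{eq:xbi}
x_{b,i}=H(Y_{b,i}|Y_{b,1},\dots,Y_{b,i-1}).
\end{equation}
All links leaving $v_b$ carry functions of the symbol on $e_b$. By the chain rule, $\sum_ix_{b,i}\le1$.

Fix $a$ with $n\le a\le L$, and say that link $(b,i)$ \emph{crosses} $a$ if $a-c_i<b\le a$. Such a link has $b\ge1$, and every path from $s$ to $R$ uses one of them. The crossing links of levels below $j$ consist of exactly $\mu_j$ vulnerable edges. Let the wiretapper observe these. By \eqref{eq:cut}, $\Delta(\mu_j)$ is at most the entropy of the other crossing links given the observed ones.

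Expand this entropy by the chain rule, in increasing order of level. If $(b,i)$ crosses $a$, then so do the longer links $(b,1),\dots,(b,i-1)$. They are therefore part of the conditioning when $(b,i)$ is reached. Hence
\begin{equation}\label{eq:win}
\Delta(\mu_j)\le\sum_{i\ge j}\ \sum_{a-c_i<b\le a}x_{b,i}.
\end{equation}
Sum \eqref{eq:win} over the $L-n+1$ values of $a$. Each $x_{b,i}$ occurs at most $c_i$ times. With $x_i=\frac1L\sum_bx_{b,i}$, we get $\sum_ix_i\le1$ and
\[
\Delta(\mu_j)\le\frac{L}{L-n+1}\sum_{i\ge j}c_ix_i\le(1+\epsilon)\sum_{i\ge j}c_ix_i .
\]
\end{IEEEproof}

With the convention $1/c_0=0$, multiply \eqref{eq:region} by $1/c_j-1/c_{j-1}$ and sum over $j$. The right side telescopes to $(1+\epsilon)\sum_ix_i$. Thus every achievable $D$ on this network satisfies
\begin{equation}\label{eq:dual}
\sum_{j=1}^J\Bigl(\frac1{c_j}-\frac1{c_{j-1}}\Bigr)D(\mu_j)\le1+\epsilon .
\end{equation}
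This yields the converse of Theorem~\ref{th:ach}.

\begin{theorem}\label{th:conv}
If $\phi$ is a guarantee with $\Lambda(\phi)>1$, then there is a network with one receiver on which $n\phi(C(\mu)/n)$ is not achievable.
\end{theorem}
\begin{IEEEproof}
Suppose that it is always achievable. Apply Theorem~\ref{th:window} with $J=n$, $c_j=n+1-j$ and $\epsilon=1/n$. Then $C(\mu_1)=n$ and $C(\mu_j)\ge c_j-1$, so \eqref{eq:dual} gives
\[
\phi(1)+\sum_{c=1}^{n-1}\Bigl(\frac nc-\frac n{c+1}\Bigr)\phi\Bigl(\frac{c-1}n\Bigr)\le1+\frac1n .
\]
Set $\phi(t)=0$ for $t<0$. The coefficient in the sum is the integral of $t^{-2}$ over $[c/n,(c+1)/n]$. Hence the sum is at least $\int_{1/n}^1\phi(t-2/n)t^{-2}dt$. A monotone function is continuous almost everywhere, so monotone convergence as $n\to\infty$ gives $\Lambda(\phi)\le1$.
\end{IEEEproof}

\begin{corollary}\label{cor:sharp}
The following statements hold.
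\begin{enumerate}
\item The function $C(\mu)-\delta n$ is achievable on every network if and only if $\delta\ge1/e$.
\item Let $0<\tau\le1$. The smallest $r$ for which $C(\mu)/r$ can be achieved on every network, simultaneously for all $\mu$ with $C(\mu)\ge\tau n$, is $1+\ln(1/\tau)$.
\item Among networks with min-cut $n$ that have a protected path to each receiver, the supremum of $\rho$ lies between $\sum_{c=1}^n1/c$ and $1+\ln n$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Parts 1) and 2) follow from Theorems~\ref{th:ach} and~\ref{th:conv} and from \eqref{eq:two}. In part 3), we have $C(\mu)\ge1$ for all $\mu$, so part 2) with $\tau=1/n$ gives the upper bound. For the lower bound, take $c_j=n+1-j$ in Theorem~\ref{th:window}, so that $C(\mu_j)\ge(1-\epsilon)c_j$. If $C/r$ is achievable, then \eqref{eq:dual} gives $(1-\epsilon)\sum_{c=1}^n1/c\le(1+\epsilon)r$. Let $\epsilon\to0$.
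\end{IEEEproof}

\section{Location of the Vulnerable Edges}\label{sec:cases}
The networks of Theorem~\ref{th:window} have vulnerable edges throughout their interior. We now look at three special cases, each with a single receiver $R$. In the first, the vulnerable edges are at one end of the network. In the second, they are at both ends. In the third, all edges are vulnerable and all nodes may generate randomness.

\subsection{Wiretapping at One End}
Here the price disappears, for reasons that are standard in network coding and in flow theory.

\begin{proposition}\label{prop:one}
Suppose that there is one receiver $R$ and that only the source generates randomness. If all vulnerable edges leave $s$, or if all of them enter $R$, then $\rho=1$.
\end{proposition}
\begin{IEEEproof}
Assume first that they leave $s$. Under a linear network code, the receiver observes $TX$, where $X$ is the vector of symbols leaving $s$. The entries of $T$ are polynomials in the local coefficients \cite{KM}. For $W\subseteq E'$, let $k_W$ be the min-cut of $G-W$. Routing along $k_W$ edge-disjoint paths shows that some minor of order $k_W$, in the columns outside $W$, is a nonzero polynomial. Over a large field, all these minors can be made nonzero at once.

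Use $T$ as the parity check matrix of a coset code. That is, take $S$ uniform on the image of $T$, and $X$ uniform subject to $TX=S$. Then $H(S|Z_W)$ is the rank of the columns outside $W$, which is at least $k_W$. By \eqref{eq:cut}, this is optimal for every $W$.

Assume next that they enter $R$, and let $B$ be the set of all edges entering $R$. For $A\subseteq B$, let $f(A)$ be the maximum flow from $s$ that ends in the edges of $A$. The vectors of flow values on $B$ form the polymatroid \cite{Meg}
\[
\mathcal P=\{y\ge0:\ y(A)\le f(A)\text{ for all }A\subseteq B\}.
\]
Given a code, order $B$, and let $y_e$ be the entropy of $Z_e$ given the symbols on the earlier edges. Then $y(A)\le H(Z_A)\le f(A)$, so $y\in\mathcal P$. Moreover,
\[
H(S|Z_W)\le H(Z_{B\setminus W}|Z_W)\le y(B\setminus W).
\]
Conversely, routing independent data along a flow with values $y$ approaches $y(B\setminus W)$ for every $W$. It remains to find one $y$ that is best for all $\mu$.

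Let $y^\lambda$ be obtained from $y$ by replacing $y_e$ with $\min(y_e,\lambda)$ for $e\in E'$. The sum of the $\mu$ largest $y_e$ with $e\in E'$ equals $\min_{\lambda\ge0}\bigl(\mu\lambda+\sum_{e\in E'}\max(y_e-\lambda,0)\bigr)$. Hence
\begin{equation}\label{eq:lam}
\min_{W\subseteq E',\,|W|\le\mu}y(B\setminus W)=\max_{\lambda\ge0}\bigl(y^\lambda(B)-\mu\lambda\bigr).
\end{equation}
We use water-filling, as in \cite{Meg,Fuj}. Start with a maximal vector supported on $B\setminus E'$. Raise the coordinates in $E'$ at unit speed, and stop each one when it belongs to a set $A$ whose constraint is tight. If $y$ is the final vector, then the vector at time $\lambda$ is $y^\lambda$. It is maximal among the vectors of $\mathcal P$ that are at most $\lambda$ on $E'$. In a polymatroid, all maximal vectors below a given bound have the same sum. So $y$ maximizes $y^\lambda(B)$ for every $\lambda$, and thus maximizes \eqref{eq:lam} for every $\mu$.
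\end{IEEEproof}

\subsection{Wiretapping at Both Ends}
When both kinds of edges are present, Corollary~\ref{cor:upper} is tight up to a constant factor. We prove the lower bound for a larger class of codes. In the model with \emph{random relays}, every node has its own independent finite random variable, and $C$ and $\rho$ are defined accordingly.

\begin{theorem}\label{th:line}
For every $J\ge2$, there is a network with one receiver and fewer than $8^{J+2}$ vulnerable edges, each of which leaves the source or enters the receiver, such that
\[
\rho\ge\frac{J-1}{72}.
\]
This holds with or without random relays.
\end{theorem}

Let $L=2^{J+2}$. The network is a line of \emph{stages} $b=1,\dots,L-1$. Stage $b$ has a protected edge $e_b=(u_b,v_b)$, and for $b<L-1$ a protected edge joins $v_b$ to $u_{b+1}$. Write $b=2^jo$ with $o$ odd. Stage $b$ has one \emph{port}, of \emph{level} $j$, which consists of $8^j$ parallel vulnerable edges. If $o\equiv1\pmod4$, the port is an \emph{entrance} and goes from $s$ to $u_b$. If $o\equiv3\pmod4$, it is an \emph{exit} and goes from $v_b$ to $R$.

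There are $2^{J+1-j}$ ports of level $j$, for $0\le j\le J+1$. The ports of levels below $j$ therefore contain
\[
\mu_j=2^{J+1}(4^j-1)/3
\]
edges, and $m=\mu_{J+2}<8^{J+2}$. For $j\le J$, route one symbol from each entrance of level $j$ to the next exit of level $j$, and split it evenly over the edges of both ports. These $2^{J-j}$ routes are disjoint, and a tapped edge reveals at most $8^{-j}$. Hence
\begin{equation}\label{eq:lineach}
C(\mu_j)\ge2^{J-j}-\mu_j8^{-j}\ge2^{J-j}/3 .
\end{equation}

The converse cannot simply count entropies as in \eqref{eq:xbi}. A relay may create a key, send it through an exit, and also pass it down the line, where it encrypts data arriving at a later entrance. We measure instead how much secret correlation can cross a part of the line when all ports of that part are public.

Fix a code with random relays. Let $U_b$ and $Y_b$ be the contents of the entrance and of the exit of stage $b$, one of which is constant. Let $X_b$ be what $v_b$ sends to $u_{b+1}$, with $X_0$ and $X_{L-1}$ constant. Write $U$ for the collection of all $U_b$, and $U_{(a,b]}$ for $U_{a+1},\dots,U_b$, and similarly for $X$ and $Y$. The stages have independent randomness, which gives the following Markov property.
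\begin{quote}
(M) Given $(X_a,U_{(a,b]})$, the pair $(X_{(a,b]},Y_{(a,b]})$ is independent of $(S,U,X_{\le a},Y_{\le a})$.
\end{quote}
For $0\le a<b\le b'<L$, define
\begin{align*}
\Theta(a,b)&=I(X_a;X_b\,|\,U_{(a,b]},Y_{(a,b]}),\\
F(a,b,b')&=I(X_a;Y_{(b,b']}\,|\,U_{(a,b']},Y_{(a,b]}).
\end{align*}

\begin{lemma}\label{lem:theta}
We have $F(a,b,b')\le\Theta(a,b)-\Theta(a,b')$. Moreover, $\Theta(a,b)$ lies in $[0,1]$ and does not increase when the interval $(a,b]$ is enlarged.
\end{lemma}
\begin{IEEEproof}
If $P$ and $P'$ are functions of $(U,X_{\le a},Y_{\le a})$, then the chain rule and (M) give
\begin{equation}\label{eq:past}
I(P;X_b\,|\,P',U_{(a,b]},Y_{(a,b]})\le\Theta(a,b).
\end{equation}
For $a'\le a$, the choice $P=X_{a'}$ and $P'=(U_{(a',a]},Y_{(a',a]})$ gives $\Theta(a',b)\le\Theta(a,b)$. Next, use \eqref{eq:past} with $P=X_a$ and $P'=U_{(b,b']}$, and then (M) for the interval $(b,b']$. We obtain
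\begin{align*}
\Theta(a,b)&\ge I(X_a;X_b\,|\,U_{(a,b']},Y_{(a,b]})\\
&\ge I(X_a;Y_{(b,b']},X_{b'}\,|\,U_{(a,b']},Y_{(a,b]})\\
&=F(a,b,b')+\Theta(a,b').
\end{align*}
This proves the first claim and the monotonicity.

It remains to bound $\Theta(b-1,b)$. Let $N_b$ be the randomness of stage $b$. It is independent of $(X_{b-1},U_b)$, and $(X_b,Y_b)$ is a function of $(Z_{e_b},N_b)$. Therefore
\[
\Theta(b-1,b)\le I(X_{b-1};X_b,Y_b|U_b)\le I(X_{b-1};Z_{e_b}|U_b,N_b)\le1 .
\]
\end{IEEEproof}

The next lemma shows that secrecy at level $j$ forces $\Theta$ to drop between the lengths $2^j$ and $2^{j+1}$.

\begin{lemma}\label{lem:level}
Let $2\le j\le J$ and $\ell=2^j$. Then
\[
\Delta(\mu_j)\le\sum_{i=1}^{L/\ell-1}\Bigl[\Theta\bigl((i-1)\ell,\,i\ell-1\bigr)-\Theta\bigl((i-1)\ell,\,(i+1)\ell-1\bigr)\Bigr].
\]
\end{lemma}
\begin{IEEEproof}
Let the wiretapper observe all ports of level below $j$. These are all ports except those at the multiples of $\ell$. Let $U^-$ be the content of the observed entrances. For $i\ge0$, let $A_i$ be the content of the exits at the stages strictly between $i\ell$ and $(i+1)\ell$. For $i\ge1$, let $B_i=Y_{i\ell}$. Put
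\[
K_i=(U^-,A_0,\dots,A_i),\qquad \Phi_i=I(U;B_{\le i}|K_i),
\]
so that $\Phi_0=0$. For $i=L/\ell-1$, the wiretapper's view is $K_i$, and $(K_i,B_{\le i})$ determines $S$. The outputs are independent of $S$ given $U$. Hence, for this $i$,
\[
\Delta(\mu_j)\le H(S|K_i)=I(S;B_{\le i}|K_i)\le\Phi_i .
\]

We bound the increments of $\Phi$. Expanding $I(U;B_{\le i},A_i|K_{i-1})$ in two ways gives
\begin{equation}\label{eq:inc}
\Phi_i-\Phi_{i-1}=I(U;B_i,A_i|B_{<i},K_{i-1})-I(U;A_i|K_{i-1}).
\end{equation}
Let $a=(i-1)\ell$, $b=i\ell-1$ and $b'=(i+1)\ell-1$. Then $A_{i-1}=Y_{(a,b]}$ and $(B_i,A_i)=Y_{(b,b']}$. If $P$ and $P'$ are functions of $(U,Y_{\le a})$, the chain rule and (M) give
\begin{equation}\label{eq:F}
I(P;Y_{(b,b']}\,|\,P',U_{(a,b']},Y_{(a,b]})\le F(a,b,b').
\end{equation}

Suppose that the port at $i\ell$ is an exit. Then $U_{(a,b']}$ is part of $U^-$. So the first term on the right of \eqref{eq:inc} has the form \eqref{eq:F}, and $\Phi_i-\Phi_{i-1}\le F(a,b,b')$.

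Suppose that it is an entrance. Then $B_i$ is constant. Expanding $I(U,B_{<i};A_i|K_{i-1})$ in two ways turns \eqref{eq:inc} into
\[
\Phi_i-\Phi_{i-1}=I(B_{<i};A_i|U,K_{i-1})-I(B_{<i};A_i|K_{i-1}).
\]
The first term again has the form \eqref{eq:F}, because $B_{<i}$ is part of $Y_{\le a}$. So $\Phi_i-\Phi_{i-1}\le F(a,b,b')$ in this case too. Sum over $i$ and apply Lemma~\ref{lem:theta}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:line}]
For a stage $t$ and $r\ge1$, let $\theta_t(r)$ be the value of $\Theta$ on the interval of all stages $b$ with $|b-t|<r$. By Lemma~\ref{lem:theta}, it lies in $[0,1]$ and is nonincreasing in $r$.

Consider the $i$-th term in Lemma~\ref{lem:level}, and let $a=(i-1)\ell$. Let $t$ satisfy $a+\ell/4\le t\le a+3\ell/4$. The interval defining $\theta_t(\ell/4)$ is contained in $(a,a+\ell-1]$. The interval defining $\theta_t(2\ell)$ contains $(a,a+2\ell-1]$. So the term is at most $\theta_t(\ell/4)-\theta_t(2\ell)$. There are at least $\ell/2$ such stages $t$, and different values of $i$ use different stages. Hence
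\[
2^{j-1}\Delta(\mu_j)\le\sum_{t=1}^{L-1}\bigl[\theta_t(2^{j-2})-\theta_t(2^{j+1})\bigr].
\]
For each $t$, the sum of the brackets over $j$ telescopes to at most $3$. Thus every code satisfies
\begin{equation}\label{eq:lineconv}
\sum_{j=2}^J2^{j-1}\Delta(\mu_j)\le3L=12\cdot2^J .
\end{equation}
If $C/r$ is achievable, then \eqref{eq:lineach} and \eqref{eq:lineconv} give $(J-1)2^J/(6r)\le12\cdot2^J$.
\end{IEEEproof}

Combining this with Corollary~\ref{cor:upper} gives the order of the worst case.

\begin{corollary}
When only the source generates randomness, the supremum of $\rho$ over networks with at most $m$ vulnerable edges is $\Theta(\log m)$ as $m\to\infty$.
\end{corollary}

\subsection{Unrestricted Wiretapper}
We saw in Section~\ref{sec:model} that $\rho=1$ when $E'=E$ and the relays are deterministic. Random relays can protect edges by themselves, and then the price returns.

\begin{corollary}\label{cor:all}
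In the model with random relays, for every $J\ge2$ there is a network with one receiver, $E'=E$ and $|E|\le16^{J+3}$, such that $\rho\ge(J-1)/72$.
\end{corollary}
\begin{IEEEproof}
Start from the network of Theorem~\ref{th:line}, and let $h=8^{J+2}$. Replace each edge $(v_b,u_{b+1})$ by $h$ parallel edges. Add to each stage a node $w_b$ without incoming edges, with $h$ edges to $u_b$ and $h$ edges to $v_b$. Make every edge vulnerable. There are at most $4Lh\le16^{J+3}$ edges.

Modify the routing codes behind \eqref{eq:lineach} as follows. The node $w_b$ sends the same $h$ independent uniform keys to $u_b$ and to $v_b$, one on each edge. Their sum serves as a one-time pad on $e_b$. The node $v_b$ sends its symbol to $u_{b+1}$ as $h$ random additive shares. Since $\mu_j<h$, a wiretapper with $\mu_j$ edges misses at least one key of every pad and at least one share of every symbol. What he sees outside the ports is therefore independent of $S$, while the ports carry functions of $S$ alone. So \eqref{eq:lineach} still holds.

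For the converse, let $X_b$ be the content of all edges from $v_b$ to $u_{b+1}$, and include the randomness of $w_b$ in $N_b$. Property (M) and both lemmas hold with the same proofs, and so does \eqref{eq:lineconv}.
\end{IEEEproof}

\section{Connections with Other Schemes}\label{sec:con}

\subsection{Coset Coding on a Fixed Network Code}
The approach of \cite{ESS} places a coset code at the source on top of a linear network code. For an unrestricted wiretapper, one network code serves all values of $\mu$, and only the code at the source has to be changed \cite{SK,GYF}. In this setting the source knows $\mu$, and only the intermediate nodes do not. For a restricted wiretapper, this extra freedom does not remove the loss.

\begin{proposition}\label{prop:sep}
In the network of Theorem~\ref{th:window}, fix an alphabet $\mathbb F_q^d$ and deterministic $\mathbb F_q$-linear operations at the intermediate nodes. For each $j$, let $\Delta_j$ be the equivocation of a code that uses these operations, over any number of time slots, with an arbitrary encoder and decoder. Then
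\[
\sum_{j=1}^J\Bigl(\frac1{c_j}-\frac1{c_{j-1}}\Bigr)\Delta_j(\mu_j)\le1+\epsilon .
\]
\end{proposition}
\begin{IEEEproof}
Let $M_{b,i}$ be the linear map from the symbol on $e_b$ to $(Y_{b,1},\dots,Y_{b,i})$, with $M_{b,0}=0$. Replace \eqref{eq:xbi} by
\[
x_{b,i}=(\rank M_{b,i}-\rank M_{b,i-1})/d .
\]
These numbers do not depend on the encoder, and $\sum_ix_{b,i}\le1$. For every input distribution and every number of time slots, they bound the conditional entropies in \eqref{eq:xbi} from above. So \eqref{eq:win} holds for each $\Delta_j$ with the same $x_{b,i}$, and the derivation of \eqref{eq:dual} applies.
\end{IEEEproof}

On the other hand, rate $c_j-\epsilon$ is possible with perfect secrecy if the network code is chosen for $\mu_j$. It suffices to use elements of a large field in place of bits in the routing code of Theorem~\ref{th:window}, and to apply an MDS coset code \cite{OW}. Taking $c_j=n+1-j$, we see that a fixed linear network code can be forced to lose a factor arbitrarily close to $\sum_{c\le n}1/c$ in secure rate, for some $\mu$.

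\subsection{Layered Schemes}
Hedging over an unknown parameter by layering is a familiar idea. It underlies the broadcast approach to fading wiretap channels \cite{LLPS}. The weights of Section~\ref{sec:ts} are of the kind used in one-way trading \cite{EFKT}, and logarithmic losses occur when one allocation must approximate many objectives \cite{GM}. Limiting the flow on vulnerable edges, as in Corollary~\ref{cor:upper} and in \eqref{eq:lam}, is standard in network interdiction \cite{BNO}.

The new part of this work is the pair of converses, which hold against arbitrary coding inside the network. Averaging entropies over sliding windows was used for multilevel diversity coding in \cite{JML}. Tracking a conditional mutual information through a protocol, as in Lemma~\ref{lem:level}, goes back to the converses for secret key agreement \cite{Maurer,AC}.

\section{Conclusion}\label{sec:conc}
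We studied networks in which the set of vulnerable edges is known but the number of tapped edges is not. With randomness at the source only, the guarantees valid on all networks are exactly those given by time sharing. The worst-case loss is a fraction $1/e$ of the min-cut in additive terms, and a factor of order $\log m$ in multiplicative terms. With random relays, a logarithmic loss can occur even for an unrestricted wiretapper.

Several questions remain open. We have not determined the constant in front of $\log m$. Corollary~\ref{cor:sharp} bounds $\rho$ in terms of $n$ when protected paths exist, but we do not know whether such a bound holds for all networks. We also do not know whether the exact threshold of Theorem~\ref{th:conv} remains valid with random relays. Finally, it would be interesting to characterize the networks with $\rho=1$.

\end{document}
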